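# Faster than polynomial convergence of constraint generation for matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the primal-dual constraint generation method of Xin and Jaakkola for trace-norm regularized matrix completion. Its known guarantee is an $O(1/r)$ error after $r$ spectral constraints. We show that the same algorithm converges faster than every power of $1/r$, with constants that do not involve the size of the matrix or the number of observations. Specifically, $\exp(O((\log\log(1/\epsilon))^2))$ constraints suffice for accuracy $\epsilon$, where the constant in the exponent depends only on the number of singular values of the dual solution near the regularization level. We assume neither strict complementarity, quadratic growth, nor uniqueness of the solution.

## 1 Introduction

Trace-norm regularization is a standard way to estimate a low rank matrix from a few of its entries. In collaborative filtering the full matrix is too large to maintain, which favors methods that work with the observed entries and add one rank at a time. Xin and Jaakkola [16] proposed such a method. It keeps a sparse dual matrix, adds the most violated spectral constraint, and reoptimizes over all the constraints collected so far. Their Theorem 4.1 bounds the error after $r$ constraints by $O(1/r)$. Since $r$ also bounds the rank of the predicted matrix, the rate controls memory as well as time.

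The method is a cutting plane algorithm [12] and, equivalently, a fully corrective conditional gradient algorithm. General analyses of these algorithms give the same $O(1/r)$ rate (e.g., [11, 14]), or $o(1/r)$ when the linear subproblem at the optimum has a unique solution [15]. Linear convergence is known in the rank one case, when the leading eigenvalue of the dual solution is simple [3, 7].

Faster rates at higher rank have been obtained by changing the algorithm. Block methods compute several singular vectors at once and converge linearly under strong convexity or strict complementarity [1, 6]. Garber obtained linear rates with single eigenvector computations by adding away and pairwise steps. His first result assumes quadratic growth and strict complementarity [8]. His more recent one assumes quadratic growth and that all solutions have the same rank [9]. Such regularity is not automatic. Error bounds can fail for trace-norm regularization [17], and even a $2\times2$ completion problem can have solutions of different ranks. Localization methods need no regularity and make logarithmically many oracle calls, but their bounds grow polynomially with the ambient dimension [10].

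We show here that neither a new algorithm nor a regularity condition is needed to surpass every polynomial rate independently of the dimension. The number of constraints that the method of [16] needs for accuracy $\epsilon$ is at most
$$
(\log(1/\epsilon))^{O(k^2\log\log(1/\epsilon))}\qquad(\epsilon\to0),
$$
in place of $O(1/\epsilon)$. Here $k$ counts the singular values of the dual solution near the regularization level, and it can be bounded in advance from the objective value.

The main difficulty is that the constraints do not lie in any fixed low dimensional subspace. While the objective changes little, however, they lie close to a $k$-dimensional one. We use this to split a run of iterations into a small number of shorter runs, on each of which a new subspace has the square of the previous relative error. After about $\log\log(1/\epsilon)$ rounds of splitting, only single iterations remain.

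## 2 Trace norm regularization and its dual

Let $Y$ be an $n\times m$ matrix observed on an index set $D$. For $\lambda>0$, the estimation problem is to minimize
$$
J(W)=\sum_{(u,i)\in D}\mathrm{Loss}(Y_{u,i}-W_{u,i})+\lambda\|W\|_* . \tag{1}
$$
We assume that the loss is nonnegative and convex, with a $\beta$-Lipschitz derivative. The strict convexity assumed in [16] is not needed. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_j$ for the $j$th largest singular value, taken to be zero when $j>\min(n,m)$.

The dual variable $Q$ is an $n\times m$ matrix that vanishes outside $D$. The dual problem is to maximize
$$
g(Q)=\langle Q,Y\rangle-\sum_{(u,i)\in D}\mathrm{Loss}^*(Q_{u,i})
$$
subject to $\|Q\|\le\lambda$, where $\mathrm{Loss}^*$ is the convex conjugate. By our assumptions, $g$ is $(1/\beta)$-strongly concave and $g(0)\ge0$. Following [16], we define for positive semi-definite $m\times m$ matrices $B$
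$$
F(B)=\max_Q\Big\{g(Q)+\tfrac12\langle\lambda^2I-Q^TQ,\,B\rangle\Big\}. \tag{2}
$$
The maximizer $Q(B)$ is unique, and $F$ is convex with gradient $dF(B)=\frac12(\lambda^2I-Q(B)^TQ(B))$. Strong concavity gives, for all $Q$ and $B\succeq0$,
$$
g(Q)+\tfrac12\langle\lambda^2I-Q^TQ,\,B\rangle+\tfrac1{2\beta}\|Q-Q(B)\|_F^2\le F(B). \tag{3}
$$
Taking $Q=0$ shows that $F(B)\ge\lambda^2\mathrm{tr}(B)/2$. Thus $F$ attains its minimum on every closed cone of positive semi-definite matrices.

Fix any minimizer $B^*$ of $F$ over $B\succeq 0$, and put
$$
Q^*=Q(B^*),\qquad \tau=\beta\,\mathrm{tr}(B^*).
$$
The optimality conditions are $\|Q^*\|\le\lambda$ and $\langle dF(B^*),B^*\rangle=0$, so $g(Q^*)=F(B^*)$.

The minimizer need not be unique. For example, take the loss $z^2/2$ and $\lambda=1$, and observe only the entries $Y_{1,1}=Y_{2,2}=2$ of a $2\times2$ matrix. Then every $B\succeq0$ with unit diagonal is optimal, whether its rank is one or two.

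## 3 The constraint generation algorithm

We study the algorithm exactly as it is analyzed in Theorem 4.1 of [16]. Start with $B^0=0$. In iteration $s$, set $Q^s=Q(B^s)$. If $\|Q^s\|\le\lambda$, then $B^s$ is optimal and all later iterates are taken to equal it. Otherwise, let $b^s$ be any unit leading eigenvector of $(Q^s)^TQ^s$, and let $B^{s+1}$ be any minimizer of $F$ over the cone generated by $b^l(b^l)^T$, $0\le l\le s$.

The optimality conditions for $B^s$ give
$$
\|Q^sb^l\|\le\lambda\quad(l<s),\qquad \langle dF(B^s),B^s\rangle=0,\qquad g(Q^s)=F(B^s). \tag{4}
$$

**The primal solution.** The predicted matrix $W^s=Q^sB^s$ has rank at most $s$. By Fenchel's equality its total loss is $g(Q^s)-\langle Q^s,W^s\rangle=F(B^s)-\lambda^2\mathrm{tr}(B^s)$, while (4) gives $\|W^s\|_*\le\lambda\,\mathrm{tr}(B^s)$. Hence $J(W^s)\le F(B^s)$. Weak duality gives $\min J\ge g(Q^*)=F(B^*)$, so every upper bound on $F(B^s)-F(B^*)$ also holds for $J(W^s)-\min J$.

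**Basic inequalities.** If $\tau=0$, then $B^0$ is optimal, so we assume $\tau>0$. We use the normalized quantities
$$
\hat Q=Q/\lambda,\qquad h_s=\frac{2\beta}{\lambda^2}\big(F(B^s)-F(B^*)\big),\qquad M_s=(\hat Q^s)^T\hat Q^s-I .
$$
Let $\delta_s$ be the largest eigenvalue of $M_s$, and let
$$
G_{s,l}=(b^l)^TM_sb^l
$$
be the amount by which iterate $s$ violates constraint $l$. By the choice of $b^s$ and by (4),
$$
G_{s,l}\le\delta_s=G_{s,s}\ \text{ for all } l,\qquad G_{s,l}\le0\ \text{ for } l<s. \tag{5}
$$
Finally, write $\beta B^t=\sum_{l<t}\xi^t_l\,b^l(b^l)^T$ with $\xi^t_l\ge0$.

**Lemma 3.1.** *The iterates up to termination satisfy:*

(a) $h_s-h_t\le\sum_{l<t}\xi^t_lG_{s,l}$ *for all $s$ and $t$.*

(b) $\|\hat Q^s-\hat Q^t\|_F^2\le h_t-h_s$ *for $t\le s$, and* $\|\hat Q^s-\hat Q^*\|_F^2\le h_s$.

(c) $h_s\le\tau\delta_s$ *and* $h_s-h_{s+1}\ge h_s^2/(4\tau^2)$. *In particular, $h_r\le4\tau^2/r$ for $r\geq1$.*

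*Proof.* Apply (3) with $Q=Q^s$ and $B=B^t$. By (4),
$$
h_s-h_t+\|\hat Q^s-\hat Q^t\|_F^2\le\sum_{l<t}\xi^t_lG_{s,l}.
$$
This gives (a). It also gives the first part of (b), since the right side is nonpositive for $t\le s$. The second part of (b) follows from (3) with $Q=Q^*$ and $B=B^s$.

For (c), the optimality of $Q^*$ in (2) implies
$$
g(Q^s)-g(Q^*)\le\langle Q^*B^*,\,Q^s-Q^*\rangle\le\lambda\,\mathrm{tr}(B^*)\,(\|Q^s\|-\lambda).
$$
Here we used $\|Q^*B^*\|_*\le\lambda\,\mathrm{tr}(B^*)$ and $\langle Q^*B^*,Q^*\rangle=\lambda^2\mathrm{tr}(B^*)$. Thus $h_s\le2\tau(\|\hat Q^s\|-1)\le\tau\delta_s$. If $h_s>0$, the next iterate satisfies constraint $s$, so
$$
\|\hat Q^s-\hat Q^{s+1}\|_F\ge\|\hat Q^sb^s\|-\|\hat Q^{s+1}b^s\|\ge\|\hat Q^s\|-1\ge h_s/(2\tau).
$$
The stated decrease now follows from (b). It implies $1/h_{s+1}-1/h_s\ge1/(4\tau^2)$ whenever $h_{s+1}>0$, and summing gives the last claim. ∎

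Part (c) is the theorem of [16] with explicit constants. It uses only the progress made by the newest constraint. The improvement comes from the fact that all the older constraints remain in force.

## 4 Constraints and faster convergence

Choose an integer $k\ge1$ and $\gamma\in(0,1]$ such that
$$
\sigma_{k+1}(Q^*)\le(1-\gamma)\lambda. \tag{6}
$$
Such a pair always exists. For instance, $k$ can be the multiplicity of $\lambda$ as a singular value of $Q^*$. Unlike strict complementarity, (6) does not require any solution to have rank $k$. The algorithm does not use $k$ or $\gamma$.

**Theorem 4.1.** *Let $0<\epsilon\le1$, and put*
$$
p=\frac{k(k+1)}2+1,\qquad \Lambda=\log_2\frac{8k}{\epsilon},\qquad P=\big((3k)^{3k+3}\Lambda\big)^{p+1}.
$$
*Then*
$$
F(B^r)-F(B^*)\le\epsilon\,\frac{\lambda^2\,\mathrm{tr}(B^*)}2\le\epsilon\,F(B^*)
$$
*for every*
$$
r\ \ge\ \Big\lceil\frac{16\tau^2}{\gamma^2}\Big\rceil+\Big\lceil\frac{1728\,p\,\tau}{\gamma}\Big\rceil\,\Lambda\,P^{\lceil\log_2\Lambda\rceil}. \tag{7}
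$$

For fixed $k$, $\gamma$ and $\tau$, the right side of (7) is $\Lambda^{(p+1+o(1))\log_2\Lambda}$ as $\epsilon\to0$. In normalized form the conclusion reads $h_r\le\tau\epsilon$. The rest of this section is the proof.

### 4.1 Stages and windows

Let $r_0=\lceil16\tau^2/\gamma^2\rceil$. For $s\ge r_0$, Lemma 3.1 gives $\|\hat Q^s-\hat Q^*\|\le\gamma/2$. Hence $\|\hat Q^s\|\le3/2$ and $\sigma_{k+1}(\hat Q^s)\le1-\gamma/2$. It follows that all but the $k$ largest eigenvalues of $M_s$ are at most $-\gamma/2$. Together with Lemma 3.1(b), we also get
$$
-I\preceq M_s\preceq\tfrac54I,\qquad \|M_s-M_t\|\le3\sqrt{|h_s-h_t|}\qquad(s,t\ge r_0). \tag{8}
$$

For $\delta\ge\epsilon$, the *stage* at level $\delta$ is the set of $s\ge r_0$ with $\tau\delta<h_s\le2\tau\delta$. It consists of consecutive iterations. By Lemma 3.1(c), each of them satisfies
$$
\delta_s>\delta,\qquad h_s-h_{s+1}>\delta^2/4. \tag{9}
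$$

For $0<\eta\le1/2$, an *$\eta$-window* is a nonempty set of consecutive iterations in the stage on which $h_s$ varies by at most
$$
\Delta=\frac{\eta\gamma\delta}{864\,p}.
$$
Our goal is to split any $\eta$-window into at most $P$ windows with parameter $\eta^2$. We fix an $\eta$-window $\mathcal I$ until the end of Section 4.4, and set
$$
\nu=\frac{54\Delta}{\gamma}=\frac{\eta\delta}{16p}\le\frac{\delta}{32p}\le\frac\delta{64}. \tag{10}
$$

### 4.2 Reduction to a subspace

Let $M$ be the matrix $M_s$ at the first iteration of $\mathcal I$, and let $V$ be the span of its $\min(k,m)$ leading eigenvectors. Write $b^l=x^l+y^l$ with $x^l\in V$ and $y^l\perp V$. A standard eigenvector perturbation argument (cf. [5]) shows that ignoring $y^l$ causes an error of order $\Delta$, although the matrices themselves may move by order $\sqrt\Delta$.

**Lemma 4.2.** *For all $s,l\in\mathcal I$,*
$$
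|G_{s,l}-(x^l)^TM_sx^l|\le\nu,\qquad 1-\nu/\delta\le\|x^l\|^2\le1 .
$$

*Proof.* Put $E_s=M_s-M$ and $\omega=3\sqrt\Delta$, so that $\|E_s\|\le\omega$ by (8). We drop the superscript $l$. The eigenvector equation reads $(\delta_lI-M)b=E_lb$. Since $V$ is invariant under $M$, taking the inner product with $y$ gives
$$
\delta_l\|y\|^2-y^TMy\le\omega\|y\|.
$$
We have $\delta_l>0$ and $-y^TMy\ge\gamma\|y\|^2/2$. Therefore $\|y\|\le2\omega/\gamma$, and
$$
\delta_l\|y\|^2+|y^TMy|\le2\omega^2/\gamma=\nu/3 .
$$
As $\delta_l>\delta$, this proves the second claim. For the first,
$$
G_{s,l}-x^TM_sx=y^TMy+(b+x)^TE_sy,
$$
which is at most $\nu/3+4\omega^2/\gamma=\nu$ in absolute value. ∎

For $a\le t$ in $\mathcal I$, let
$$
w(a,t)=\sum_{a\le l<t}\xi^t_l
$$
be the weight that iterate $t$ places on constraints added since iteration $a$. These constraints can be replaced by just $p$ of them, with an error proportional to their weight.

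**Lemma 4.3.** *For $a\le t$ in $\mathcal I$ there are weights $\zeta_l\ge0$, $a\le l<t$, with sum $w(a,t)$ and at most $p$ nonzero entries, such that*
$$
\sum_l\zeta_lG_{s,l}\ \ge\ h_s-h_t-2\nu\,w(a,t)\qquad\text{for all } s\in\mathcal I \text{ with } s\ge a .
$$

*Proof.* The matrices $x^l(x^l)^T$ lie in a linear space of dimension at most $p-1$. By Carathéodory's theorem there are weights $\zeta_l$, with the stated sum and sparsity, for which
$$
\sum_l\zeta_l\,x^l(x^l)^T=\sum_{a\le l<t}\xi^t_l\,x^l(x^l)^T .
$$
Taking the inner product with $M_s$ and applying Lemma 4.2 to both sides gives
$$
\sum_l\zeta_lG_{s,l}\ge\sum_{a\le l<t}\xi^t_lG_{s,l}-2\nu\,w(a,t).
$$
For $l<a\le s$ we have $G_{s,l}\le0$. The sum on the right is therefore at least $\sum_{l<t}\xi^t_lG_{s,l}$, and Lemma 3.1(a) applies. ∎

### 4.3 A packing bound

Packing arguments are the classical way to bound cutting plane iterations, and with a fixed norm they give a power of $1/\epsilon$ (e.g., [13]). We let the norm change along the sequence, which gives a logarithm. The coordinates come from a basis of maximal determinant, as in Auerbach's lemma and in barycentric spanners [2].

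**Lemma 4.4.** *Let $v_1,\dots,v_K$ lie in the unit ball of a Euclidean space of dimension at most $q$, where $q\geq1$. Let $N_1,\dots,N_K$ be seminorms with $N_j(v)\le R\|v\|$, where $R\ge1$. Let $0<\rho\le1$, and suppose that for all $i<j$*
$$
N_i(v_j)\le1,\qquad \max\{N_i(v_i-v_j),\,N_j(v_i-v_j)\}\ge\rho .
$$
*Then $K\le(6q/\rho)^q(1+q\log_2R)$.*

*Proof.* The bound increases with $q$, so we may take the space to be $\mathbb R^q$, with standard basis $e_1,\dots,e_q$. Let
$$
S_j=\{v_j,\dots,v_K\}\cup\{e_1/R,\dots,e_q/R\},
$$
and let $A_j$ be the largest absolute determinant of $q$ vectors from $S_j$. Then $R^{-q}\le A_j\le1$. Group the indices by the value of $\lfloor\log_2(1/A_j)\rfloor$. There are at most $1+q\log_2R$ groups.

Consider a group with largest index $j$, and choose a basis from $S_j$ that attains $A_j$. Let $i<j$ belong to the group. The basis and $v_i$ lie in $S_i$, so by Cramer's rule the coordinates of $v_i$ in this basis have absolute value at most $A_i/A_j<2$. Moreover, $N_i$ is at most one on each basis vector, so $N_i$ is bounded by the $\ell_1$ norm of the coordinates.

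The coordinate vectors of the members other than $j$ thus lie in $[-2,2)^q$, at pairwise $\ell_1$ distance at least $\rho$. Divide this cube into $\lceil4q/\rho\rceil^q$ half-open cubes of side at most $\rho/q$. Each contains at most one of the vectors. The group therefore has at most $1+\lceil4q/\rho\rceil^q\le(6q/\rho)^q$ members. ∎

We first apply this to sequences in which no constraint is very slack at the earlier iterates of the sequence.

**Lemma 4.5.** *Suppose that $z_1<\dots<z_K$ in $\mathcal I$ satisfy $G_{z_i,z_j}\ge-(p-1)\delta_{z_i}$ for all $i<j$. Then*
$$
K\le H:=2k\Lambda(24k^2)^k .
$$

*Proof.* For $s\in\mathcal I$, the matrix $I-M_s/\delta_s$ is positive semi-definite. It defines a seminorm by $\|x\|_s^2=x^T(I-M_s/\delta_s)x$, and (8) and (9) give $\|x\|_s^2\le(1+1/\epsilon)\|x\|^2$. By Lemma 4.2 and (10), for $l\in\mathcal I$,
$$
\big|\,\|x^l\|_s^2-(1-G_{s,l}/\delta_s)\,\big|\le2\nu/\delta\le1/32 .
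$$
For $i<j$, the hypothesis and (5) now yield
$$
\|x^{z_j}\|_{z_i}^2\le p+\tfrac1{32}\le4k^2,\qquad \|x^{z_i}\|_{z_j}^2\ge\tfrac{31}{32},\qquad \|x^{z_j}\|_{z_j}^2\le\tfrac1{32}.
$$
In particular, $\|x^{z_i}-x^{z_j}\|_{z_j}\ge1/2$. Apply Lemma 4.4 in $V$ with $v_j=x^{z_j}$, $N_j=\|\cdot\|_{z_j}/(2k)$, $q=k$, $\rho=1/(4k)$ and $R=8k/\epsilon$. This gives $K\le(24k^2)^k(1+k\Lambda)\le H$. ∎

### 4.4 Splitting a window

We split $\mathcal I$ in two steps. The first makes the weight in Lemma 4.3 small, so that the error in that lemma is of second order in $\eta$. The second uses this accuracy to show that the objective values fall into a few narrow clusters.

**Isolating heavy constraints.** Once a new constraint carries a large weight, it must stay nearly tight for the rest of the window, since otherwise the objective would fall by more than $\Delta$. This confines the later iterates, and so it cannot happen often. Put
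$$
w_0=8p\Delta/\delta,\qquad d=p-1 .
$$

**Lemma 4.6.** *The window $\mathcal I$ can be partitioned into at most $\Lambda(6d)^p/3$ intervals with the following property. If $a$ is the first element of an interval, then $w(a,t)\le w_0$ for every $t$ in that interval.*

*Proof.* Let $a_1=\min\mathcal I$. Given $a_j$, let $a_{j+1}$ be the first $t>a_j$ in $\mathcal I$ with $w(a_j,t)>w_0$, if there is one. Suppose this produces $a_1,\dots,a_{K+1}$. The $K+1$ intervals that start at these points have the required property, and it remains to bound $K$.

For $j\le K$, apply Lemma 4.3 to the pair $(a_j,a_{j+1})$, and write $w=w(a_j,a_{j+1})>w_0$. Let $z_j\in[a_j,a_{j+1})$ be an index of largest weight, so that $\zeta_{z_j}\ge w/p$. For $s\ge a_{j+1}$ in $\mathcal I$, every term $\zeta_lG_{s,l}$ is nonpositive, and the terms sum to at least $-\Delta-2\nu w$. Hence
$$
0\ge G_{s,z_j}\ge-\frac{p\Delta}{w}-2p\nu\ge-\frac\delta8-\frac{\delta}{16}.
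$$
By Lemma 4.2 and (9),
$$
|(x^{z_j})^TM_sx^{z_j}|\le\frac\delta4\quad(s\in\mathcal I,\ s\ge a_{j+1}),\qquad (x^{z_j})^TM_{z_j}x^{z_j}\ge\frac\delta2 . \tag{11}
$$

Let $\Pi$ be the orthogonal projection onto $V$. We work in the space of symmetric operators on $V$ with the Frobenius norm, which has dimension at most $d$. Define
$$
v_j=\frac{\Pi M_{z_j}\Pi}{2k},\qquad N_j(X)=\frac{8k}{\delta}\,\big|(x^{z_j})^TXx^{z_j}\big| .
$$
Then $\|v_j\|_F\le1$ by (8), and $N_j(X)\le(8k/\epsilon)\|X\|_F$. For $i<j$ we have $z_j\ge a_{i+1}$, so (11) gives $N_i(v_j)\le1$ and $N_i(v_i)\ge2$. Thus $N_i(v_i-v_j)\ge1$. Lemma 4.4 with $q=d$ and $\rho=1$ yields
$$
K+1\le1+(6d)^d(1+d\Lambda)\le2d\Lambda(6d)^d=\Lambda(6d)^p/3,
$$
where we used $\Lambda\ge3$. ∎

**Counting objective values.** An iterate whose objective value exceeds that of iterate $t$ must violate one of the constraints that determine iterate $t$. This observation underlies Clarkson's linear programming algorithm [4]. Lemma 4.3 provides a version of it with only $p$ constraints, valid when the two values are sufficiently far apart.

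**Lemma 4.7.** *Each interval $\mathcal J$ of Lemma 4.6 can be partitioned into at most $6(2H)^p$ windows with parameter $\eta^2$.*

*Proof.* Let $a=\min\mathcal J$. Give each $s\in\mathcal J$ the label
$$
c(s)=\Big\lfloor\frac{h_a-h_s}{\eta\Delta}\Big\rfloor .
$$
Labels are nondecreasing in $s$, and the iterations that share a label form an $\eta^2$-window. We must count the labels that occur.

Form a directed graph whose vertices are these labels and the extra vertex $-1$. Draw an edge from $j$ to $j'>j$ if there is $z\in\mathcal J$ with $c(z)=j'$ such that
$$
G_{s,z}\ge-(p-1)\delta_s\qquad\text{for all } s\in\mathcal J \text{ with } j<c(s)\le j'-2 . \tag{12}
$$

We first show that each vertex $j$ has at most $2H$ outgoing edges. List their endpoints in increasing order and keep the first, the third, and so on. The retained labels differ by at least two. Let $z_1<z_2<\cdots$ be their witnesses in (12). For $i<i'$ we have $j<c(z_i)\le c(z_{i'})-2$, so $G_{z_i,z_{i'}}\ge-(p-1)\delta_{z_i}$. By Lemma 4.5, at most $H$ labels were retained.

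Next fix $t\in\mathcal J$. We construct a path of at most $p$ edges from $-1$ that nearly determines $c(t)$. Take the weights $\zeta_l$ of Lemma 4.3 for the pair $(a,t)$. By (10),
$$
2\nu\,w(a,t)\le2\nu w_0=\eta\Delta .
$$
If $c(s)\le c(t)-2$, then $h_s-h_t>\eta\Delta$. Therefore
$$
\sum_l\zeta_lG_{s,l}>0\qquad\text{for all } s\in\mathcal J \text{ with } c(s)\le c(t)-2 . \tag{13}
$$

Suppose the path has reached $j$, and that some index $l$ with $\zeta_l>0$ has $c(l)>j$. Among such indices, choose $z$ of largest weight. Consider any $s\in\mathcal J$ with $j<c(s)\le c(t)-2$. The indices with $c(l)\le j$ precede $s$, so their terms in (13) are nonpositive. Apart from $z$, at most $p-1$ terms remain, and each is at most $\zeta_z\delta_s$. Hence
$$
0<\zeta_z\big(G_{s,z}+(p-1)\delta_s\big).
$$
Since $c(z)\le c(t)$, condition (12) holds with $j'=c(z)$. We extend the path to $c(z)$.

Each step passes at least one of the at most $p$ indices with positive weight. After at most $p$ steps, the path therefore ends at a vertex $j\le c(t)$ such that all these indices have $c(l)\le j$. No $s\in\mathcal J$ can then have $j<c(s)\le c(t)-2$, because every term in (13) would be nonpositive. Thus $c(t)$ is either $j$ or one of the next two labels that occur after $j$.

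At most $\sum_{i=0}^p(2H)^i\le2(2H)^p$ vertices can be reached from $-1$ within $p$ steps. Each accounts for at most three labels. ∎

We have $d\le k^2$, and so $12dH\le(24k^3)^{k+1}\Lambda\le(3k)^{3k+3}\Lambda$. Together, Lemmas 4.6 and 4.7 partition every $\eta$-window into at most
$$
\frac{\Lambda(6d)^p}{3}\cdot6(2H)^p=2\Lambda(12dH)^p\le P \tag{14}
$$
windows with parameter $\eta^2$. The bound does not depend on $\eta$.

### 4.5 Counting the constraints

*Proof of Theorem 4.1.* In the stage at level $\delta$, the values $h_s$ lie in an interval of length $\tau\delta$. The stage can therefore be partitioned into at most $\lceil1728p\tau/\gamma\rceil$ windows with parameter $1/2$.

Split each window by (14), and repeat on the resulting windows for a total of $j=\lceil\log_2\Lambda\rceil$ rounds. Every window uses its own subspace $V$. The final parameter is
$$
\eta=2^{-2^j}\le2^{-\Lambda}\le\epsilon\le\delta .
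$$
On a final window $h_s$ varies by less than $\delta^2/4$, so by (9) the window contains a single iteration. The stage thus has at most $\lceil1728p\tau/\gamma\rceil P^{j}$ iterations.

Every $s\ge r_0$ with $h_s>\tau\epsilon$ belongs to a stage at level $\delta=2^i\epsilon$ for some integer $i\ge0$. By (8) and (9), that stage is empty unless $\delta<5/4$. There are therefore at most $\log_2(5/(2\epsilon))\le\Lambda$ nonempty stages of this form, and the number of such $s$ is at most the second term of (7). Since $h_s$ is nonincreasing, $h_r\le\tau\epsilon$ whenever (7) holds. ∎

## 5 A rate without a spectral gap

The parameters $k$ and $\gamma$ refer to the unknown solution. Both can be eliminated, because a dual matrix of bounded Frobenius norm has only a few large singular values. Let
$$
\kappa\ \ge\ \max\{2,\ 2\beta F(B^*)/\lambda^2\}.
$$
Since $F(B^*)\le F(0)=\sum_{(u,i)\in D}\mathrm{Loss}(Y_{u,i})$, a valid $\kappa$ can be computed from the data.

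**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $r\ge\exp(C^2\kappa^4\log^2\kappa)$,*
$$
F(B^r)-F(B^*)\le F(B^*)\,\exp\Big(-\exp\Big(\frac{\sqrt{\log r}}{C\kappa}\Big)\Big).
$$
*Consequently, for each $\alpha>0$ there is a constant $C_{\kappa,\alpha}$, depending only on $\kappa$ and $\alpha$, such that*
$$
F(B^r)-F(B^*)\le C_{\kappa,\alpha}\,F(B^*)\,r^{-\alpha}\qquad\text{for all } r\ge1 .
$$

*Proof.* Inequality (3) with $Q=0$ and $B=B^*$ gives $\tau+\|\hat Q^*\|_F^2\le\kappa$. For $k=\lceil4\kappa\rceil$ we get $\sigma_{k+1}(\hat Q^*)^2\le\kappa/(k+1)\le1/4$. Thus (6) holds with $\gamma=1/2$.

Let $\theta\ge\kappa\log\kappa$ and $\epsilon=\exp(-e^\theta)$. With absolute implied constants,
$$
\log\Lambda=O(\theta),\qquad \log P=O\big(\kappa^2(\kappa\log\kappa+\theta)\big)=O(\kappa^2\theta).
$$
Since $\tau\le\kappa$, the right side of (7) is at most $\exp(C^2\kappa^2\theta^2)$ for an absolute constant $C$. Choosing $\theta=\sqrt{\log r}/(C\kappa)$ proves the first claim.

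The quantity $\exp(\sqrt{\log r}/(C\kappa))$ exceeds $\alpha\log r$ beyond a threshold that depends only on $\kappa$ and $\alpha$. For the remaining $r$, Lemma 3.1(c) gives $h_r\le4\kappa\tau$, and hence $F(B^r)-F(B^*)\le4\kappa F(B^*)$. This proves the second claim. ∎

The bound $h_r\le4\tau^2/r$ involves $\tau$ alone. Any faster rate must involve a further parameter such as $k$ or $\kappa$, as the usual sparsity argument shows (cf. [11]).

**Proposition 5.2.** *For every $\tau>0$ and $r\ge1$ there is an instance with $\lambda=\beta=1$ and $\mathrm{tr}(B^*)=\tau$ for which $h_r\ge\tau^2/(4r)$.*

*Proof.* Take the loss $z^2/2$ and the fully observed $2r\times2r$ matrix $Y=yI$, where $y=1+\tau/(2r)$. Then $F(B)=\sum_i\phi(\mu_i)$, where the $\mu_i$ are the eigenvalues of $B$ and
$$
\phi(\mu)=\frac12\Big(\frac{y^2}{1+\mu}+\mu\Big).
$$
The function $\phi$ is minimized at $\mu=y-1$, so $\mathrm{tr}(B^*)=\tau$. The matrix $B^r$ has at least $r$ zero eigenvalues. Each contributes $\phi(0)-\phi(y-1)=\tau^2/(8r^2)$ to $F(B^r)-F(B^*)=h_r/2$, and the other eigenvalues contribute nonnegative amounts. ∎

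## 6 Discussion

The $O(1/r)$ rate describes only the initial phase of constraint generation. After a number of iterations that depends on $k$, $\gamma$ and $\tau$, the error falls faster than any power of $1/r$, however large the matrix is and however degenerate the solution. The proof uses the loss only through the strong concavity of $g$ and the inequality $g(0)\ge0$. It therefore applies to any nonnegative convex function of $W$ with a Lipschitz gradient, as in matrix sensing or multi-task regression.

The constants are very large, and the bound improves on $4\tau^2/r$ only at high accuracy. The rate is also slower than the linear rates of [1, 3, 6, 7, 8, 9] on problems that satisfy their additional assumptions. As in the analysis of [16], we use exact eigenvectors and exact reoptimization, and no constraint is discarded. The result does not cover the cheaper variants used in the experiments of [16] or the non-negative factorization problem. We do not know whether the factor $\log\log(1/\epsilon)$ in the exponent can be removed while keeping the bound independent of the dimension.
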